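\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{A Short Proof of the Probabilistic Round-off Bound for Cholesky Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Osinsky, Bychkov, Trefilov, Lyashev and Ivanov bounded the root-mean-square backward error of Cholesky decomposition of a random $N\times N$ matrix $A=H^HH$ by a constant times $\sqrt N\eps\|A\|_F$. We give a short proof in their rounding model, where relative errors are independent, centered and of variance $\eps^2$, and second-order terms are omitted. The proof adds up the errors of the steps and uses the fact that no Schur complement exceeds $A$ in Frobenius norm. It works for every fixed positive definite $A$ and needs no random matrix theory or concentration inequality. The same argument covers the computation of $H^HH$. For a channel from the RANDSVD ensemble and a uniformly random signal, we also recover their estimate of the effect of these errors on the least squares solution, without replacing the error matrix by a Gaussian one.
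\end{abstract}

\section{Introduction}

A linear detector in a multi-antenna receiver solves many least squares (LS) problems, usually by Cholesky decomposition. Short floating-point formats make this cheaper, but choosing a format requires a realistic estimate of the round-off error. Worst-case estimates grow too quickly with the matrix size for this purpose.

Osinsky et al.\ \cite{source} proposed an average-case estimate and found it close to half-precision simulations. Their argument follows individual matrix entries under a random channel model. Here we show that the estimate has a simpler explanation, which concerns whole matrices and holds for each channel separately.

\subsection{Problem definition}

Let $H\in\C^{M\times N}$, $M\geqslant N$, be a channel matrix of full column rank, and let $Y=HX$. The signal $X$ is recovered as
\[
  X=A^{-1}H^HY,\qquad A=H^HH=LL^H,
\]
where $L$ is lower triangular with positive diagonal. In floating-point arithmetic one obtains a factor $\tilde L$ with $\tilde L\tilde L^H=A+\Delta A$. The task is to bound $\Delta A$ and the change in $X$ that it causes. As in \cite{source}, the rounding errors made in applying the computed factor to the data are not part of the estimate.

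\subsection{Contribution}

We reprove the main theorem of \cite{source} in the first-order model of independent round-offs used there (Theorem~\ref{th:main}). The idea is that forming $H^HH$ leads from $0$ to $A$ by rank-one steps, and Cholesky decomposition leads from $A$ back to $0$ by rank-one steps. Every matrix on the way lies between $0$ and $A$ in the semidefinite order. Each step therefore contributes at most a constant times $\eps^2\|A\|_F^2$ to the mean squared error.

The proof uses only the two elementary propositions of Section~\ref{sec:update}. It dispenses with the random channel and with the comparison of average entries from step to step. For $H^HH$, it also replaces the scalar product bound of \cite{source}, together with the matrix volumes and the Binet--Cauchy formula behind it. A random channel is needed only for two further results: bounds for single entries (Proposition~\ref{prop:entries}) and the LS estimate (Theorem~\ref{th:ls}).

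\section{Known results}\label{sec:known}

The standard worst-case result reads as follows, with $u$ the unit round-off.

\begin{theorem}[\cite{higham}, Theorem 10.3]
If Cholesky decomposition of a real positive definite $N\times N$ matrix $A$ runs to completion, then $\tilde L\tilde L^T=A+\Delta A$, where elementwise
\[
  |\Delta A|\leqslant (N+1)u\,|\tilde L|\,|\tilde L^T|+O(u^2).
\]
\end{theorem}

Since $\|L\|_F^2=\tr A\leqslant\sqrt N\|A\|_F$, this gives an error of order $N^{3/2}u\|A\|_F$. For random round-offs, Higham and Mary \cite{highammary} replace the factor $N+1$ by one of order $\sqrt{N\log N}$ with high probability. Passing to the Frobenius norm in the same way still costs another $\sqrt N$. Theorem~4 of \cite{source} states the bound $\sqrt N\eps\|A\|_F$, up to a constant. Fang and Chen \cite{fangchen} derive approximate variances for related computations with Wishart matrices.

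The ingredients of our argument have earlier sources. Adding the errors of the elimination steps and bounding them through the norms of the reduced matrices is Wilkinson's worst-case method \cite{wilkinson}. Hallman and Ipsen \cite{hallman} bound random summation errors through the partial sums. The closest probabilistic argument is that of Tropp \cite[Theorem 5.2]{tropp}, who collects the errors of Cholesky decomposition with stochastic rounding into a matrix martingale and applies the matrix Freedman inequality. That is a spectral-norm analysis. For the mean squared Frobenius norm, additivity of variance suffices.

We work throughout in the rounding model of \cite{source}.
\begin{itemize}
\item Each real operation returns its exact result multiplied by $1+\delta$, where $|\delta|\leqslant u$. The variables $\delta$ are independent of each other and of the data, with mean $0$ and variance $\eps^2$. (In \cite{source}, $\eps=u/\sqrt3$.)
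\item Terms of second order are omitted. Thus, in every probabilistic statement, an error means its linear part in the variables $\delta$.
\end{itemize}
The linear part is well defined. For a fixed positive definite $A$ all exact pivots are positive, so for small $u$ the algorithm completes and depends smoothly on the variables $\delta$. The omitted remainder is $O(u^2)$, with a constant depending on the data.

A tilde marks a computed quantity. Hermitian matrices are stored as their lower triangles, with real diagonals. We write $B\preceq A$ when $A-B$ is positive semidefinite.

\section{Rank-one update bound}\label{sec:update}

\begin{proposition}\label{prop:update}
Let $B'=B\pm vv^H$ with $B$ Hermitian. Suppose that $\tilde B'_{ij}$ is computed by the usual formulas, with or without fused multiply-add, from inputs $\tilde B,\tilde v$ that may carry earlier round-off errors. Then the local error
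\[
  e=\tilde B'_{ij}-(\tilde B\pm\tilde v\tilde v^H)_{ij}
\]
is, to first order, a linear combination of the variables $\delta$ of this update alone, and
\begin{equation}\label{eq:local}
  \E|e|^2\leqslant 24\eps^2\left(2|B_{ij}|^2+|B'_{ij}|^2\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $a,b$ and $c,d$ be the real and imaginary parts of $v_i$ and $v_j$. The update evaluates
\[
  \operatorname{Re}B_{ij}\pm(ac+bd),\qquad \operatorname{Im}B_{ij}\pm(bc-ad)
\]
with at most eight roundings. Each adds $\pm r\delta$ to the real or imaginary part of the output, where $r$ is the number being rounded. As $r$ is multiplied by $\delta$, we may use its value in exact arithmetic. By the Cauchy--Schwarz inequality,
\[
  |r|\leqslant|B_{ij}|+|v_i||v_j|\leqslant2|B_{ij}|+|B'_{ij}|.
\]
Add the variances and use $(2x+y)^2\leqslant3(2x^2+y^2)$.
\end{proof}

\begin{proposition}\label{prop:norm}
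If $0\preceq B\preceq A$, then $\|B\|_F\leqslant\|A\|_F$.
\end{proposition}

\begin{proof}
We have $\|A\|_F^2-\|B\|_F^2=\tr\big[(A-B)(A+B)\big]\geqslant0$, because both factors are positive semidefinite.
\end{proof}

\section{More assumptions}\label{sec:assum}

Our norm bound for $\Delta A$ needs no other hypotheses. Three more are made in \cite{source}, and we record where each one enters.

\begin{definition}
A matrix $H=U\Sigma V$ belongs to the RANDSVD ensemble if $\Sigma$ is a fixed positive diagonal $N\times N$ matrix, $U$ consists of $N$ columns of a Haar unitary $M\times M$ matrix, and $V$ is an independent Haar unitary $N\times N$ matrix.
\end{definition}

\begin{enumerate}
\item[(a)] The channel $H$ is drawn from RANDSVD, and $X$ is independent of it and uniform on the unit sphere of $\C^N$.
\item[(b)] Round-offs are replaced by Gaussian variables with the same mean and variance.
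\item[(c)] An error matrix is replaced by a Gaussian matrix with independent, equally distributed entries and the same mean squared Frobenius norm.
\end{enumerate}

Assumption (b) changes none of our bounds, which use only means and variances of linear forms. Assumption (c) enters only the last sentence of Theorem~\ref{th:main}, where it plays the same role as in \cite{source}. Assumption (a) is used in Proposition~\ref{prop:entries} and Theorem~\ref{th:ls}. What we need from it is that $\|A\|_F$ and $\|A^{-1}\|_F$ are constant, and that $HQ$ has the same distribution as $H$ for every unitary $Q$.

\section{Cholesky decomposition error}

\begin{theorem}\label{th:main}
Let $A\in\C^{N\times N}$ be any positive definite matrix. When floating-point Cholesky decomposition of $A$ completes, it returns the exact Cholesky factor of $A+\Delta A$, where $\Delta A=\Delta A_1+\Delta A_1^H$. In the first-order model of Section~\ref{sec:known}, the entries of $\Delta A_1$ are independent and centered, and
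\begin{equation}\label{eq:main}
  \left(\E\|\Delta A_1\|_F^2\right)^{1/2}\leqslant6\sqrt N\,\eps\|A\|_F.
\end{equation}
Under assumption (c), $\Delta A_1$ is replaced by a Gaussian matrix with independent, equally distributed entries of variance at most $36\eps^2\|A\|_F^2/N$.
\end{theorem}

Averaging over $A=H^HH$ with $H$ from RANDSVD gives Theorem~4 of \cite{source}. The algorithm is the one considered there, written with a working matrix $S$ that starts at $A$.

\begin{algorithmic}[1]
\For{$k:=1,\dots,N$}
  \State $L_{kk}:=\sqrt{S_{kk}}$
  \State $L_{ik}:=S_{ik}/L_{kk}$ for $i>k$
  \State $S_{ij}:=S_{ij}-L_{ik}\overline{L_{jk}}$ for $i\geqslant j>k$
\EndFor
\end{algorithmic}

Row and column $k$ of $S$ are never read after step $k$, so we regard them as zero from then on.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $l_k$ be column $k$ of $L$. In exact arithmetic, the working matrix after step $k$ is $S_k=\sum_{t>k}l_tl_t^H$. Hence $S_0=A$, $S_N=0$ and $0\preceq S_k\preceq A$. Define the error of step $k$ by
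\[
  D_k=\tilde S_k-\tilde S_{k-1}+\tilde l_k\tilde l_k^H.
\]
Since $\tilde S_0=A$ and $\tilde S_N=0$, summing over $k$ gives
\begin{equation}\label{eq:telescope}
  \tilde L\tilde L^H=A+\Delta A,\qquad\Delta A=\sum_{k=1}^N D_k.
\end{equation}

Consider $(D_k)_{ij}$ with $i\geqslant j$. For $j<k$ it is zero. For $j>k$ it is the error of Proposition~\ref{prop:update} with $B=S_{k-1}$ and $B'=S_k$. For $j=k$ it equals $\tilde L_{ik}\tilde L_{kk}-(\tilde S_{k-1})_{ik}$. To first order this is $2\delta(S_{k-1})_{kk}$ for the square root, and for a division it is $(S_{k-1})_{ik}$ with its real and imaginary parts each multiplied by their own $\delta$. So \eqref{eq:local} holds in all cases.

Different triples $(k,i,j)$ involve different variables $\delta$. The entries of $\Delta A$ on and below the diagonal are therefore independent and centered, and adding variances gives
\begin{equation}\label{eq:entry}
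  \E|\Delta A_{ij}|^2\leqslant72\eps^2\sum_{k=0}^{N-1}|(S_k)_{ij}|^2.
\end{equation}
Sum over all $i,j$ and apply Proposition~\ref{prop:norm}:
\[
  \E\|\Delta A\|_F^2\leqslant72\eps^2\sum_{k=0}^{N-1}\|S_k\|_F^2\leqslant72N\eps^2\|A\|_F^2.
\]

Let $\Delta A_1$ be the lower triangle of $\Delta A$ with the diagonal halved. Then $\|\Delta A_1\|_F^2\leqslant\frac12\|\Delta A\|_F^2$, which proves \eqref{eq:main}. Assumption (c) divides $\E\|\Delta A_1\|_F^2$ equally among $N^2$ entries, which gives the last claim.
\end{proof}

The product $H^HH$ needs no new idea. Let $h_t^H$ be row $t$ of $H$, and put $G_k=\sum_{t\leqslant k}h_th_t^H$. Summing each scalar product in the natural order is the same as computing $G_1,\dots,G_M=A$ by rank-one updates from $G_0=0$.

\begin{corollary}\label{cor:gram}
Fix $H$ of full column rank, and let $A=H^HH$ be both formed in this way and factored in floating-point arithmetic. To first order, the total error $\Delta A=\tilde L\tilde L^H-A$ has independent centered entries on and below the diagonal, and
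\begin{equation}\label{eq:total}
  \E|\Delta A_{ij}|^2\leqslant72\eps^2\sum_{B}|B_{ij}|^2,
\end{equation}
where $B$ runs through $G_1,\dots,G_M,S_0,\dots,S_{N-1}$. In particular,
\[
  \E\|\Delta A\|_F^2\leqslant72(M+N)\eps^2\|A\|_F^2.
\]
\end{corollary}

\begin{proof}
Now $\tilde S_0=\tilde G_M$, which is $A$ plus the local errors of $M$ updates. These errors join the sum \eqref{eq:telescope}. Proposition~\ref{prop:update} applies to them, and Proposition~\ref{prop:norm} applies because $0\preceq G_k\preceq A$.
\end{proof}

This completes the bounds for $\Delta A$. The rest of the section is not needed for them. It describes how far the entries are from being equally distributed when assumption (c) is dropped.

\begin{remark}
Take $A=I$. The off-diagonal errors vanish, while the model gives $\E|\Delta A_{ii}|^2\geqslant i\eps^2$, since entry $(i,i)$ undergoes $i-1$ updates and a square root. Thus the order $\sqrt N$ in \eqref{eq:main} is sharp in the model. The example also shows that equal distribution, here and in \cite{source}, is a property of the Gaussian replacement and not of the errors themselves.
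\end{remark}

Without (c), there is still one common bound on the diagonal and another off it.

\begin{proposition}\label{prop:entries}
Let $A=H^HH$ with $H$ from RANDSVD. Averaged also over $H$, the error of Theorem~\ref{th:main} satisfies
\[
  \E|\Delta A_{ii}|^2\leqslant72\eps^2\|A\|_F^2,\qquad
  \E|\Delta A_{ij}|^2\leqslant\frac{72}{N}\eps^2\|A\|_F^2
\]
for all $i\ne j$.
\end{proposition}

\begin{proof}
All columns of $A$ have the same mean squared norm, so $\E A_{ii}^2\leqslant\|A\|_F^2/N$. The first bound follows from \eqref{eq:entry} and $0\leqslant(S_k)_{ii}\leqslant A_{ii}$.

For the second, fix $1\leqslant k<N$ and write $S=S_{k-1}$. Its distribution is invariant under permutations of the indices $k,\dots,N$, so $\E|S_{ij}|^2$ is either $0$ or $\E|S_{Nk}|^2$. Step $k$ subtracts $x=|S_{Nk}|^2/S_{kk}\in[0,S_{NN}]$ from $S_{NN}$, and so lowers its square by at least $xS_{NN}$. Exchanging $k$ and $N$, we find
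\[
\begin{aligned}
  \E\,[xS_{NN}]
  &=\tfrac12\,\E\left[|S_{Nk}|^2\left(\frac{S_{NN}}{S_{kk}}+\frac{S_{kk}}{S_{NN}}\right)\right]\\
  &\geqslant\E|S_{Nk}|^2.
\end{aligned}
\]
These decreases add up to at most $\E A_{NN}^2$, and $S_{N-1}$ is diagonal. Hence the sum in \eqref{eq:entry} has mean at most $\|A\|_F^2/N$.
\end{proof}

\begin{remark}
The argument in \cite{source} uses the claim that off-diagonal entries shrink on average at every step. This can fail. Let $A=I-(1-\eta)zz^H$ with $z$ uniform on the unit sphere, and let $m=N-k\geqslant2$. The trailing $m\times m$ block of $S_k$ is the inverse of the trailing block of $A^{-1}$. As $\eta\to0$, it tends to $I-ww^H$ with $w$ uniform on the unit sphere of $\C^m$. The off-diagonal mean square tends to $1/(m(m+1))$, which grows with $k$. Our proofs do not use this claim.
\end{remark}

\section{Effect of round-off error on the LS solution}

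Write $\cond_F(A)=\|A\|_F\|A^{-1}\|_F$, and let $\cond_2(H)$ be the ratio of the extreme singular values of $H$. Then $\cond_F(A)\leqslant N\cond_2^2(H)$. The next theorem is the final estimate of \cite[Eq.~(11)]{source}, with an explicit constant and without assumptions (b) and (c).

\begin{theorem}\label{th:ls}
Assume (a). Let $\Delta A$ be the total error of Corollary~\ref{cor:gram}, and let $\Delta X=(A+\Delta A)^{-1}H^HY-X$. In the first-order model of Section~\ref{sec:known},
\[
\begin{aligned}
  \left(\E\|\Delta X\|_2^2\right)^{1/2}
  &\leqslant\frac{12\sqrt{M+N}}{N}\,\eps\cond_F(A)\\
  &\leqslant17\sqrt M\,\eps\cond_2^2(H).
\end{aligned}
\]
\end{theorem}

\begin{proof}
To first order, $\Delta X=-A^{-1}\Delta A\,X$, and $\E XX^H=I/N$. Given $H$, the entries in any one column of $\Delta A$ are independent and centered. Therefore \eqref{eq:total} gives
\begin{equation}\label{eq:weighted}
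\begin{aligned}
  \E\|\Delta X\|_2^2
  &=\frac1N\sum_{i,j}\E\left[(A^{-2})_{ii}\,|\Delta A_{ij}|^2\right]\\
  &\leqslant\frac{72\eps^2}{N}\sum_B\sum_i\E\left[(A^{-2})_{ii}\,(B^2)_{ii}\right].
\end{aligned}
\end{equation}

We use one moment estimate. Let $P\succeq0$ be a random $m\times m$ matrix with $\tr P\leqslant\tau$, whose distribution is invariant under unitary conjugation. Then
\begin{equation}\label{eq:moment}
  \left(\E P_{ii}^2\right)^{1/2}\leqslant\sqrt2\,\tau/m.
\end{equation}
Indeed, $P_{ii}$ is distributed as $\sum_r\lambda_r|z_r|^2$, where $\lambda_r$ are the eigenvalues of $P$ and $z$ is an independent uniform unit vector. Since $\E|z_r|^4=2/(m(m+1))$, the triangle inequality in $L^2$, applied for fixed $P$, proves \eqref{eq:moment}.

Replacing $H$ by $HQ$ conjugates $A$ and every $G_k$ by $Q$. If $Q$ acts only on the last $N-k$ coordinates, it also conjugates the Schur complement $S_k$. So each $B$ in \eqref{eq:weighted} vanishes outside a trailing $m\times m$ block with invariant distribution, where $m=N$ for $G_k$ and $m=N-k$ for $S_k$. Also $\tr B^2\leqslant\|A\|_F^2$ by Proposition~\ref{prop:norm}.

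Apply \eqref{eq:moment} to $A^{-2}$ and to this block of $B^2$. By the Cauchy--Schwarz inequality, the sum over $i$ in \eqref{eq:weighted} is at most
\[
  m\cdot\frac{\sqrt2\,\|A^{-1}\|_F^2}{N}\cdot\frac{\sqrt2\,\|A\|_F^2}{m}=\frac{2\cond_F^2(A)}{N}.
\]
There are $M+N$ matrices $B$, which gives the first bound. The second follows from $N\leqslant M$.
\end{proof}

\section{Conclusion}

The $\sqrt N$ bound for Cholesky decomposition follows from a telescoping sum, additivity of variance, and the inequality $\|S_k\|_F\leqslant\|A\|_F$. The same three facts handle the product $H^HH$, and one moment estimate carries the result over to the LS solution for RANDSVD channels. Like the results of \cite{source}, these are first-order statements about independent centered round-offs, and they are not guarantees for deterministic rounding. The constants have not been optimized. A comparison with half-precision simulations can be found in \cite{source}.

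\end{document}
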